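\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=20mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Sharp thresholds on the number of noiseless samples\\
for estimating the Gaussian kernel matrix by a Schur complement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise in high dimension shrinks the off-diagonal elements of the Gaussian kernel
matrix. For partially noisy data, Aishima corrects this bias with the smallest
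eigenvalue of the Schur complement that eliminates the noiseless samples. We ask
whether there can be too many noiseless samples. There can, and we find the
threshold for Gaussian signals in dimension $d$. If the signal covariance has a
power law spectrum, as for sampled Brownian motion, the estimator based on
$\ell\to\infty$ noiseless samples is consistent if and only if
$\ell=o(d\,e^{2\sqrt{c\log d}}(\log d)^{-3/4})$, with an explicit constant $c$.
If the spectrum decays geometrically, it is consistent if and only if
$\log\ell=o(\sqrt d)$, and the whole transition is described by a compound
Poisson distribution. The two thresholds are the counting functions of
factorizations and of partitions of integers. No rank deficiency is assumed.
Limiting the size of the eliminated block restores consistency.
\end{abstract}

\noindent
{\em Keywords}: Gaussian kernel, Schur complement, consistent estimation, functional data

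\noindent
{\em MSC}: 65F15, 15A18, 62H12, 60B20

\section{Introduction}
Kernel methods access data through a Gram matrix, so it is important to recover
this matrix when the data are noisy. This paper concerns the Gaussian kernel
matrix of $x_1,\dots,x_n\in\R^d$,
\begin{align*}
[K(x)]_{ij}=\exp\left(-\frac{\|x_i-x_j\|^2}{\gamma d}\right)\qquad(i,j=1,\dots,n),
\end{align*}
where $\gamma>0$ and $\|\cdot\|$ is the 2-norm. In the partial noise model,
$n=\ell+m$ and
\begin{align}\label{eq:model}
x_i=s_i\quad(i\le\ell),\qquad x_i=s_i+\xi_i\quad(i>\ell).
\end{align}
The target is the kernel matrix $K(s)$ of the signals.

Let $\sigma^2$ be the noise variance per coordinate, and put $t=2\sigma^2/\gamma$.
El Karoui~\cite{Karoui} showed that, as $d\to\infty$, an element joining two noisy
samples is multiplied by $e^{-t}$. Aishima~\cite{Aishima} estimates this unknown
factor as follows. Partition $K(x)$ into blocks, with $K_{11}\in\R^{\ell\times\ell}$.
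Let $\tau_1$ be the smallest eigenvalue of $K_{22}-K_{21}K_{11}^{-1}K_{12}$, and set
\begin{align}\label{eq:est}
\widetilde K=\begin{bmatrix}
K_{11}&(1-\tau_1)^{-1/2}K_{12}\\
(1-\tau_1)^{-1/2}K_{21}&(1-\tau_1)^{-1}(K_{22}-I_m)+I_m
\end{bmatrix}.
\end{align}
For fixed $n$, he proves that $\tau_1\to1-e^{-t}$ and that $\widetilde K$ is strongly
consistent, provided that the limit of $K(s)$ is singular and that of $K_{11}$ is
not. He motivates the model by discretized $L^2$ functions, and remarks that a
large $n$ may make $K(s)$ nearly singular.

This suggests collecting as many noiseless samples as possible. However, suppose
that $d$ is fixed and that the signals have full support. As $\ell\to\infty$,
noiseless samples eventually come close to the noisy ones, and $\tau_1\to0$. The
limits in $d$ and $\ell$ therefore do not commute. Our aim is to determine
\emph{how many noiseless samples the estimator tolerates}. For Gaussian signals
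the answers are
\begin{align*}
\ell&=o\left(d\,e^{2\sqrt{c\log d}}(\log d)^{-3/4}\right)
&&\text{for covariance eigenvalues like }(c/j)^a\quad\text{(Theorem~\ref{thm:power})},\\
\log\ell&=o\left(d^{b/(1+b)}\right)
&&\text{for covariance eigenvalues like }e^{-\alpha j^b}\quad\text{(Theorem~\ref{thm:exp})}.
\end{align*}
Both conditions are necessary and sufficient, and we also compute limits of
$\tau_1$ beyond the thresholds. The failure occurs even with a single noisy sample.

The results also have a meaning for Gaussian process interpolation. For $m=1$,
$\tau_1$ is the posterior variance at a corrupted input, given $\ell$ clean inputs.
We thus find the sample size at which this variance starts to understate the
corruption. Its rapid decay in fixed dimension is discussed in~\cite{KO}.

Spectra of kernel matrices with growing $n$ and $d$ have been studied for noisy
signals~\cite{DW} and for isotropic data~\cite{GMMM,KNH}. In the isotropic case
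the transitions occur at $n\asymp d^k$. The closest work on the anisotropic case
is that of Wortsman and Loureiro~\cite{WL}, who estimate the spectrum of the
kernel operator for power law Gaussian data. Their risk analysis concerns decay
exponents below one, whereas $L^2$ signals have exponents above one. Further
asymptotics for ridge regression are given in~\cite{RWL}, and logarithmic
corrections to the spectrum of features of a fixed degree in~\cite{PXZ}. In our
problem there is no ridge, the test point does not follow the training
distribution, and features of unbounded degree determine the threshold. We know
of no earlier analysis of~\eqref{eq:est} with a growing noiseless block.

Several known ideas enter the proofs. We expand the Gaussian kernel by Mehler's
formula with a free scale parameter, as in~\cite{FM,GRR}. The upper bound adapts
the multilevel Monte Carlo iteration of Wasilkowski and
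Wo\'zniakowski~\cite{WW} and Krieg~\cite{Krieg}. That iteration requires a
specially designed sampling density, whereas our sampling law is given. We choose
the scale parameters so that the given law is such a density. Multi-indices are
counted through independent occupation numbers, as is usual for
partitions~\cite{Fristedt}.

Section~\ref{sec:setting} states the assumptions and reduces the problem to one
scalar. Section~\ref{sec:bounds} bounds this scalar from both sides.
Sections~\ref{sec:power} and~\ref{sec:exp} treat the two kinds of spectrum, and
Section~\ref{sec:conclusion} concludes.

\section{Problem setting for a growing number of noiseless samples}\label{sec:setting}
All limits are taken as $d\to\infty$, possibly along a subsequence. Constants $C$,
and those implied by $O$, $\lesssim$ and $\asymp$, do not depend on $d$ or $\ell$.
The symbols $O_P$ and $o_P$ denote orders in probability. We call $\widetilde K$
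\emph{consistent} if $\max_{i,j}|[\widetilde K-K(s)]_{ij}|\to0$ in probability.

\begin{assumption}\label{as:model}
In~\eqref{eq:model}, the vectors $s_i\sim N(0,\Sigma_d)$ and
$\xi_i\sim N(0,\sigma^2I_d)$ are all independent. The parameters $m\ge1$ and
$\sigma,\gamma>0$ are fixed, and $\ell=\ell(d)\to\infty$.
\end{assumption}

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $2\Sigma_d/(\gamma d)$.
They may depend on $d$. Throughout, we impose Assumption~\ref{as:model} and one of
the following two assumptions.

\begin{assumption}\label{as:power}
There are $a>1$ and $c>0$ such that $\lambda_j\asymp j^{-a}$ uniformly for $j\le d$,
and $\lambda_j^{-1/a}=j/c+O(1)$ uniformly for $j\le\sqrt d$.
\end{assumption}

\begin{assumption}\label{as:exp}
There are $\alpha,b>0$ and a sequence $\varepsilon_j\to0$, independent of $d$, such
that $|\log\lambda_j+\alpha j^b|\le\varepsilon_jj^b$ for $j\le d$.
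\end{assumption}

Assumption~\ref{as:exp} with $b=1$ models analytic signals. The basic example of
Assumption~\ref{as:power} is the following.

\begin{proposition}
If $s_i$ consists of the values of a standard Brownian motion at
$1/d,2/d,\dots,1$, then Assumption~\ref{as:power} holds with $a=2$ and
$c=\pi^{-1}\sqrt{2/\gamma}$.
\end{proposition}
\begin{proof}
The matrix $(\min(i,j))_{i,j\le d}$ has the well known eigenvalues
$(2\sin\frac{(2j-1)\pi}{4d+2})^{-2}$. Hence
$\lambda_j^{-1/2}=\sqrt{2\gamma}\,d\sin\frac{(2j-1)\pi}{4d+2}$. This is of order $j$
and equals $j/c+O(1+j^3/d^2)$.
\end{proof}

We rotate the data and multiply them by $\sqrt{2/(\gamma d)}$. The kernel becomes
$e^{-\|x-x'\|^2/2}$, and the noiseless samples become
$u_1,\dots,u_\ell\sim N(0,\operatorname{diag}(\lambda_j))$. A noisy sample becomes
$y=u+z$, where $u$ is another such signal and $z\sim N(0,(t/d)I_d)$. Under either
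assumption, $\underline\lambda_j\le\lambda_j\le\bar\lambda_j$ for positive sequences
independent of $d$ with $\sum_j\bar\lambda_j<\infty$. We split the coordinates into
\begin{align*}
A=\{j: j\le d/\log d\},\qquad B=\{1,\dots,d\}\setminus A,
\end{align*}
so that $\max_{j\in B}\lambda_j=o(1/d)$. Subscripts $A$ and $B$ denote subvectors.

For a multi-index $\nu\in\mathbb N_0^d$, write $x^\nu=\prod_jx_j^{\nu_j}$. A set of
coordinates is identified with its indicator multi-index. Let $\cJ$ be a random
subset of $B$ that contains each element independently with probability $t/d$.
Then $d^{-1}\cJ$ converges in distribution to $\{U_1,\dots,U_\Pi\}$, where $\Pi$ is
Poisson with mean $t$, the $U_i$ are uniform on $[0,1]$, and all are independent.

We use the following standard inequalities. Here $g$ is a standard Gaussian
vector, $F$ is locally Lipschitz, $W$ is a polynomial, $H$ and $H'$ are real random
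variables, $r\ge2$, and $0<s_0\le1$.
\begin{align}
&\|F(g)-\E F(g)\|_{L^r}\le C\sqrt r\,\|\nabla F(g)\|_{L^r}
&&\text{(Maurey--Pisier~\cite{Pisier})},\label{eq:pisier}\\
&\|W(g)\|_{L^4}^2\le3^{\deg W}\|W(g)\|_{L^2}^2
&&\text{(hypercontractivity~\cite{Janson})},\label{eq:hyper}\\
&\|H+H'\|_{L^r}^2\le\|H\|_{L^r}^2+(r-1)\|H'\|_{L^r}^2\quad\text{if }\E[H'\mid H]=0
&&\text{(Rio~\cite{Rio})},\label{eq:rio}\\
&\sup_x\Prob(x\le H\le x+1)\le\frac C{s_0}\int_{-s_0}^{s_0}|\E e^{\mathrm isH}|\,ds
&&\text{(Esseen~\cite{Petrov})}.\label{eq:esseen}
\end{align}

Let $\phi$ be any feature map with
$\langle\phi(x),\phi(x')\rangle=e^{-\|x-x'\|^2/2}$. It is $1$-Lipschitz. Let $Q_r$ be
the orthogonal projection onto $\{\phi(u_1),\dots,\phi(u_r)\}^\perp$, and define
\begin{align*}
V=\|Q_\ell\phi(y)\|^2\in[0,1].
\end{align*}
This quantity does not depend on the choice of $\phi$. The next lemma reduces the
problem to $V$.

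\begin{lemma}\label{lem:reduce}
{\rm(i)} $\E\tau_1\le\E V\le1-e^{-t}+o(1)$.

{\rm(ii)} If $\E V\le v+o(1)$ and $V\ge v-o_P(1)$ for a constant $v$, then
$\tau_1\to v$ in probability.

{\rm(iii)} If $\widetilde K$ is consistent, then $\tau_1\to1-e^{-t}$ in probability.
The converse holds when $\log\ell=o(d)$.
\end{lemma}
\begin{proof}
Fix $\varepsilon>0$. Since $\sum\bar\lambda_j<\infty$, there are $M$ disjoint sets of
diameter at most $\varepsilon$ that carry probability at least $1-\varepsilon$ for $u$,
with $M$ independent of $d$. The probability that $u$ falls in one of these sets
that contains no $u_i$ is at most $M/\ell$. Hence
$\|Q_\ell\phi(u)\|\le\min_i\|u-u_i\|=o_P(1)$. Moreover, $\|z\|^2\to t$ gives
$\|\phi(y)-e^{-t/2}\phi(u)\|^2\to1-e^{-t}$ in probability. Thus
$V\le1-e^{-t}+o_P(1)$. If $y_1,\dots,y_m$ are the noisy samples, the Schur complement
has the elements $\langle\phi(y_i),Q_\ell\phi(y_k)\rangle$. Its diagonal elements are
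distributed as $V$, and (i) follows.

For (ii), the hypotheses imply $V\to v$ in probability. As $m$ is fixed, it
suffices to show that the off-diagonal elements vanish. Such an element has the
form $\langle\phi(y),f\rangle$, where $f=Q_\ell f$ is independent of $(u,z)$ and
$\|f\|\le1$. Its variance with respect to $z$ is $O(1/d)$ by~\eqref{eq:pisier}. Its
mean with respect to $z$ has modulus at most $\|Q_\ell\phi(u)\|+o(1)$, because
\begin{align*}
\|\E_z\phi(u+z)-e^{-t/2}\phi(u)\|^2=(1+2t/d)^{-d/2}-2e^{-t/2}(1+t/d)^{-d/2}+e^{-t}\to0.
\end{align*}

For (iii), an element of $K_{12}$ equals the corresponding element of $K(s)$
times $\exp(\langle u_i-u,z\rangle-\|z\|^2/2)$. Given $z$, the inner product is centered
Gaussian with variance $2\sum\lambda_jz_j^2=O_P(1/d)$. So the factor tends to
$e^{-t/2}$, uniformly in $i\le\ell$ if $\log\ell=o(d)$. Likewise, the factor for an
off-diagonal element of $K_{22}$ tends to $e^{-t}$. Since $1/[K(s)]_{1n}=O_P(1)$,
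both assertions follow from~\eqref{eq:est}.
\end{proof}

\section{Asymptotic analysis of the Schur complement}\label{sec:bounds}
We compare $V$ with the probability that $\lambda^{\cJ}=\prod_{j\in\cJ}\lambda_j$ lies
below a resolution level set by $\ell$. The upper and lower bounds use different
feature maps.

\subsection{Upper bound based on Hermite features}
Let $h_\nu(\zeta)=\prod_jh_{\nu_j}(\zeta_j)$ be the orthonormal Hermite polynomials
for $N(0,I_d)$. In one variable, Mehler's formula reads
\begin{align}\label{eq:mehler}
\sum_{k\ge0}q^kh_k(\zeta)h_k(\zeta')=(1-q^2)^{-1/2}
\exp\left(\frac{2q\zeta\zeta'-q^2(\zeta^2+\zeta'^2)}{2(1-q^2)}\right)\qquad(0<q<1).
\end{align}
Take $\beta=\beta(d)\in(0,1)$. Define $q_j\in(0,1)$, $v_j$ and $p_j$ by
\begin{align*}
v_j\,\frac{1+p_j}{1-p_j}=\lambda_j,\qquad v_j=\frac{q_j}{1-q_j^2},\qquad p_j=q_j^\beta .
\end{align*}
There is a unique solution, by monotonicity. Since $v_j\le\lambda_j$, we have
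$q_j\le\bar q$ for a constant $\bar q<1$. Then $1-p_j\gtrsim\beta$, and so
\begin{align}\label{eq:q}
\beta\lambda_j\lesssim q_j\le\lambda_j.
\end{align}
Put $\zeta(x)=(x_j/\sqrt{v_j})_j$ and $\Psi(\zeta)=(q^{\nu/2}h_\nu(\zeta))_\nu$.
By~\eqref{eq:mehler}, we may take
$\phi(x)=\Psi(\zeta(x))/\|\Psi(\zeta(x))\|$ in this subsection. Formula
\eqref{eq:mehler} also shows that
\begin{align*}
\rho(\zeta)=Z^{-1}\sum_\nu p^\nu h_\nu(\zeta)^2,\qquad Z=\prod_j(1-p_j)^{-1},
\end{align*}
is the density of $N(0,\operatorname{diag}\frac{1+p_j}{1-p_j})$ with respect to
$N(0,I_d)$. By the choice of $q_j$, this is exactly the law of $\zeta(u_i)$.

Let $T=\operatorname{diag}(q^\nu)$ and
\begin{align*}
\kappa_r=\sup_{\|w\|=1}\E\|Q_rT^{1/2}w\|^2 .
\end{align*}
This sequence is nonincreasing, and $\kappa_0=1$. For $\vartheta>0$, define
\begin{align}\label{eq:M}
\pi_\zeta(\nu)=\frac{p^\nu h_\nu(\zeta)^2}{Z\rho(\zeta)},\qquad
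M_\vartheta(\zeta)=\sum_\nu\pi_\zeta(\nu)
\min\left\{(q^\nu/\vartheta)^{-\beta},(q^\nu/\vartheta)^{1-\beta}\right\}\le1 .
\end{align}
Note that $\pi_\zeta$ is a product probability measure on multi-indices.

\begin{lemma}\label{lem:mc}
Let $0<\kappa<1$. Suppose that $\E[W(g)^2M_\vartheta(g)]\le\Theta\,\E W(g)^2$ for all
$\vartheta>0$ and all $W\in\operatorname{span}\{h_\nu:q^\nu\ge\kappa/4\}$; this is always
true for $\Theta=1$. Then $\kappa_\ell\le\kappa$ whenever
\begin{align*}
\ell\ge\log_2(2/\kappa)+24\,\beta^{-1}\Theta Z\kappa^{-\beta}.
\end{align*}
\end{lemma}
\begin{proof}
Suppose that $\kappa_r\le\vartheta$, where $\vartheta\ge\kappa$. Splitting $\Psi(\zeta)$
according to whether $q^\nu\ge\vartheta$, we obtain for every $\zeta$
\begin{align}\label{eq:point}
\E\|Q_r\Psi(\zeta)\|^2\le2\sum_\nu\min(\vartheta,q^\nu)h_\nu(\zeta)^2
=2Z\vartheta^{1-\beta}\rho(\zeta)M_\vartheta(\zeta).
\end{align}
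Write a unit vector as $w=w'+w''$, where $w'$ is its part on
$\{\nu:q^\nu\ge\vartheta/4\}$. Let $W=\sum_\nu w'_\nu h_\nu$ and
$r'=\lceil8\Theta Z\vartheta^{-\beta}\rceil$. The average
\begin{align*}
\widehat f=\frac1{r'}\sum_{i=r+1}^{r+r'}\frac{W\Psi}{\rho}(\zeta(u_i))
\end{align*}
has mean $\E[W(g)\Psi(g)]=T^{1/2}w'$. It is independent of $Q_r$, and
$Q_{r+r'}\widehat f=0$. Hence, by~\eqref{eq:point},
\begin{align*}
\E\|Q_{r+r'}T^{1/2}w'\|^2\le\E\|Q_r(\widehat f-\E\widehat f)\|^2
\le\frac1{r'}\E\frac{W(g)^2\|Q_r\Psi(g)\|^2}{\rho(g)}
\le\frac{2\Theta Z\vartheta^{1-\beta}}{r'}\|w'\|^2\le\frac\vartheta4\|w'\|^2.
\end{align*}
Also $\|T^{1/2}w''\|^2\le(\vartheta/4)\|w''\|^2$. Therefore
$\kappa_{r+r'}\le\vartheta/2$. Apply this step for $\vartheta=1,\frac12,\frac14,\dots$ as
long as $\vartheta>\kappa$, and sum the values of $r'$ using $2^\beta-1\ge\beta\log2$.
\end{proof}

To pass from $\kappa_\ell$ to $V$, let $\omega$ be a random multi-index with
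$\Prob(\omega=\nu)=\E\phi_\nu(y)^2$.

\begin{lemma}\label{lem:upper}
{\rm(i)} For every finite set $\cG$ of multi-indices,
\begin{align*}
(\E V)^{1/2}\le\Prob(\omega\notin\cG)^{1/2}
+\left(\kappa_\ell\,\E[q^{-\omega};\omega\in\cG]\right)^{1/2}.
\end{align*}

{\rm(ii)} There is a coupling in which
$-\log q^\omega\le-\log\lambda^{\cJ}+O_P(\log(2/\beta))$.

{\rm(iii)} $\Prob(\omega=\{j\})\asymp1/d$ uniformly for $j\in B$.
\end{lemma}
\begin{proof}
For (i), split $\phi(y)$ into its coordinates inside and outside $\cG$. Apply the
definition of $\kappa_\ell$ to the first part, conditionally on $y$.

The coordinates $\omega_j$ are independent. Given $y_j$, the law of $\omega_j$ is
proportional to $q_j^kh_k(y_j/\sqrt{v_j})^2$. Formula~\eqref{eq:mehler} and its
logarithmic derivative in $q$ give
\begin{gather*}
\Prob(\omega_j=0)=(1-q_j^2)^{1/2}\,\E e^{-(1-q_j)y_j^2},\qquad
\Prob(\omega_j=1)=(1-q_j^2)^{3/2}\,\E y_j^2e^{-(1-q_j)y_j^2},\\
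\E\omega_j=q_jv_j+\frac{1-q_j}{1+q_j}\,\E y_j^2\le2\lambda_j+t/d.
\end{gather*}
For $j\in B$, these two probabilities are $1-t/d+o(1/d)$ and $t/d+o(1/d)$,
uniformly. So we can couple with $\Prob(\omega_B=\cJ)\to1$. Next,
$\sum_j\omega_j=O_P(1)$. For fixed $J$, the probability that $\omega_j\ne0$ for some
$j\in A$ with $j>J$ is at most $2\sum_{j>J}\bar\lambda_j+o(1)$. Since
$\lambda_j\ge\underline\lambda_j$, it follows that
$\sum_{j\in A}\omega_j|\log\lambda_j|=O_P(1)$. Now~\eqref{eq:q} proves (ii). Finally,
$\Prob(\omega=0)\ge e^{-\E\|y\|^2}\prod_j(1-q_j^2)^{1/2}\gtrsim1$, and (iii) follows by
independence.
\end{proof}

\subsection{Lower bound based on monomial features}
Here we take $\phi(x)=e^{-\|x\|^2/2}\cE(x)$, where
$\cE(x)=(x^\nu/\sqrt{\nu!})_\nu$. Then $\phi(x)=\phi(x_A)\otimes\phi(x_B)$. Define
\begin{align*}
D_i=\operatorname{dist}^2\big(\cE(u_{i,A}),\ \operatorname{span}\{\cE(u_{k,A}):k\le\ell,\ k\ne i\}\big),
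\qquad R=\Big(\ell\sum_{i\le\ell}D_i^{-2}\Big)^{1/2}.
\end{align*}

\begin{lemma}\label{lem:lower}
If $\vartheta=\vartheta(d)\in(0,1)$ and $\vartheta R=o_P(1)$, then
$V\ge\Prob(\lambda^{\cJ}\le\vartheta)-o_P(1)$.
\end{lemma}
\begin{proof}
Put $P=I-Q_\ell$. Let $S$ range over the subsets of $B$ with $\lambda^S\le\vartheta$.
All of them are nonempty. With $\mathbf e_S$ the corresponding basis vector, set
\begin{align*}
f_S=\phi(y_A)\otimes\mathbf e_S,\qquad f=e^{-\|y_B\|^2/2}\sum_Sy^Sf_S .
\end{align*}
The vector $f$ is a coordinate projection of $\phi(y)$. Therefore
$\|P\phi(y)\|\le\|Pf\|+(1-\|f\|^2)^{1/2}$, which yields $V\ge\|f\|^2-3\|Pf\|$.

For $j\in B$, we have $\E e^{-y_j^2}=1-t/d+o(1/d)$ and
$\E y_j^2e^{-y_j^2}=t/d+o(1/d)$. The coupling used in Lemma~\ref{lem:upper} thus
gives $\E\|f\|^2=\Prob(\lambda^{\cJ}\le\vartheta)+o(1)$. Since $\|f\|$ is a $1$-Lipschitz
function of $y_B$, \eqref{eq:pisier} gives $\|f\|^2=\E\|f\|^2+o_P(1)$.

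It remains to show that $\|Pf\|=o_P(1)$. Let $G$ and $G_A$ be the Gram matrices of
the vectors $\cE(u_i)$ and $\cE(u_{i,A})$. Almost surely $G\succeq G_A\succ0$ and
$[G_A^{-1}]_{ii}=1/D_i$. We have $\langle f_S,\cE(u_i)\rangle=\mu_iu_i^S$, where
$\mu_i=\exp(\langle y_A,u_{i,A}\rangle-\|y_A\|^2/2)$. Consequently,
\begin{align*}
\|Pf_S\|^2\le\sum_{i,k}[G_A^{-1}]_{ik}\,\mu_i\mu_k\,u_i^Su_k^S .
\end{align*}
Let $\E_B$ denote expectation over the $B$ coordinates of all samples. Then
$\E_B[u_i^Su_k^S]$ is $\lambda^S$ for $i=k$ and zero otherwise. By the sign symmetry of
$y_B$, terms with different $S$ are orthogonal in $\E_B\|Pf\|^2$. Their weights
$\E[e^{-\|y_B\|^2}(y^S)^2]$ sum to at most one. Hence
\begin{align*}
\E_B\|Pf\|^2\le\vartheta\sum_i\frac{\mu_i^2}{D_i}
\le\vartheta R\Big(\frac1\ell\sum_i\mu_i^4\Big)^{1/2}=o_P(1),
\end{align*}
because $\E[\mu_i^4\mid y]\le\exp(8\lambda_1\|y\|^2)=O_P(1)$.
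\end{proof}

\section{Sharp threshold of consistency for power law spectra}\label{sec:power}
In this section Assumption~\ref{as:power} holds. Define
\begin{align*}
\cN(Y)=e^{Y+2\sqrt{cY}}Y^{-3/4},\qquad
L_k=\cN(k\log d)=\frac{d^k\exp(2\sqrt{ck\log d})}{(k\log d)^{3/4}}\quad(k\ge1),\qquad L_0=1.
\end{align*}
Fix an integer $k\ge1$ and put $X=k\log d$. We show that $\kappa_\ell$ and $1/R$ both
reach the level $d^{-ak}$ when $\ell\asymp L_k$.

\subsection{Counting the relevant features}
The factor $Y^{-3/4}$ comes from the following estimate.

\begin{lemma}\label{lem:anti}
Let $\delta>0$ be small. Let $H=\sum_jx_j\nu_j$ be a finite sum with real
coefficients $x_j$ and independent random integers $\nu_j\ge0$. Suppose that, for
each integer $r\in[1/\delta,2/\delta]$, at least $e^r/10$ indices
$j\in[e^r,e^{r+1})$ satisfy $x_j=r+O(1)$ and
$\Prob(\nu_j=0)\Prob(\nu_j=1)\gtrsim e^{-r}$. Then, for a constant $s_0>0$,
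\begin{align}
|\E e^{\mathrm isH}|&\le\exp\left(-\frac{\min(1,s^2/\delta^2)}{C\delta}\right)\quad(|s|\le s_0),\label{eq:cf}\\
\sup_x\Prob(x\le H\le x+1)&\lesssim\delta^{3/2}.\label{eq:anti}
\end{align}
\end{lemma}
\begin{proof}
We have
$|\E e^{\mathrm isx_j\nu_j}|^2\le1-2\Prob(\nu_j=0)\Prob(\nu_j=1)(1-\cos sx_j)$. Hence
\begin{align*}
-\log|\E e^{\mathrm isH}|\gtrsim\sum_{1/\delta\le r\le2/\delta}\ \min_{|x-r|\le C}(1-\cos sx).
\end{align*}
If $|s|\le\delta$, then $|s|/(2\delta)\le|sx|\le3$, so each term is
$\gtrsim s^2/\delta^2$. If $\delta<|s|\le s_0$, the numbers $sr$ form an arithmetic
progression with step at most $s_0$ and total length at least $1/2$. For small
$s_0$, at least half of them have distance at least $1/10$ from $2\pi\mathbb Z$,
and the corresponding terms are $\gtrsim1$. This proves~\eqref{eq:cf}, and
\eqref{eq:anti} follows from~\eqref{eq:esseen}.
\end{proof}

For $j\le\sqrt d$, put $x_j=-a^{-1}\log\lambda_j=\log(j/c)+O(1/j)$, and write
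$x_S=\sum_{j\in S}x_j$. Let $N_J(Y)$ be the number of sets $S$ of integers in
$(J,\sqrt d\,]$ with $x_S\le Y$.

\begin{lemma}\label{lem:count}
Uniformly for integers $2\le J\le(\log d)^4$, for $X\le Y\le2X$ and for $Y'\le Y$,
\begin{align*}
N_J(Y)\gtrsim J^{-c}\cN(Y),\qquad N_J(Y')\lesssim e^{Y'-Y}N_J(Y).
\end{align*}
\end{lemma}
\begin{proof}
Let $\delta=\sqrt{c/Y}$, $w_j=e^{-(1+\delta)x_j}$ and $Z_J=\prod_j(1+w_j)$. Here and
below $J<j\le\sqrt d$. Form a random set $S$ by including each $j$ independently
with probability $w_j/(1+w_j)$, and put $H=x_S$. Lemma~\ref{lem:anti} applies,
since $J<e^{1/\delta}$ and $e^{2/\delta+1}<\sqrt d$ for large $d$.
By~\eqref{eq:anti},
\begin{align}\label{eq:tilt}
N_J(Y')=Z_J\,\E[e^{(1+\delta)H};H\le Y']\lesssim Z_J\delta^{3/2}e^{(1+\delta)Y'} .
\end{align}
Comparison with an integral gives, for $i=0,1,2,3$,
\begin{align*}
\sum_jw_jx_j^i=c\int_{\log(J/c)}^\infty e^{-\delta x}x^i\,dx+O(1),\qquad
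\sum_jw_j^2|x_j|^i=O(1).
\end{align*}
The part of the integral beyond $\log(\sqrt d/c)$ is negligible because
$\delta\log d\asymp\sqrt{\log d}$. It follows that
\begin{align*}
Z_J\gtrsim J^{-c}e^{c/\delta},\qquad\E H=Y+O(\log^2J),\qquad
\operatorname{Var}H\sim\varsigma^2,\quad\text{where }\varsigma^2=2c\delta^{-3}.
\end{align*}
The third absolute central moments of the summands add up to
$O(\delta^{-4})=o(\varsigma^3)$. By Lyapunov's theorem, $(H-Y)/\varsigma$ converges in
distribution to $N(0,1)$ along every admissible sequence of $(J,Y)$.

Choose a Schwartz function $\chi\ge0$ with $\int\chi=1$ whose Fourier transform is
supported in $[-s_0,s_0]$. For each fixed $C_1$, Fourier inversion gives
\begin{align*}
\varsigma\,\E\chi(H-Y+C_1)=\frac1{2\pi}\int\widehat\chi(s/\varsigma)\,
\E e^{\mathrm is(H-Y+C_1)/\varsigma}\,ds\to(2\pi)^{-1/2}.
\end{align*}
Indeed, by~\eqref{eq:cf}, the integrand is at most $e^{-s^2/C}$ in modulus for
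$|s|\le\delta\varsigma$, and the remaining range contributes
$O(\varsigma e^{-1/(C\delta)})$. By~\eqref{eq:anti} and the decay of $\chi$, the event
$|H-Y+C_1|>C_1$ contributes at most $1/10$ to the left side if $C_1$ is a large
constant. Thus $\Prob(Y-2C_1\le H\le Y)\gtrsim\delta^{3/2}$. So the inequality
in~\eqref{eq:tilt} can be reversed, up to a constant, at $Y'=Y$. Both claims
follow, since $\delta Y+c/\delta=2\sqrt{cY}$.
\end{proof}

\subsection{Matching bounds for the resolution level}

\begin{lemma}\label{lem:powerup}
Let $\delta=\sqrt{c/X}$ and $\beta=(1+\delta)/a$. There is $C_2$ such that, for every
fixed $\eta>0$ and all large $d$, $\ell\ge\eta L_k$ implies
$\kappa_\ell\le C_2\eta^{-a}d^{-ak}$.
\end{lemma}
\begin{proof}
We have $\beta\to1/a\in(0,1)$, $q_j\asymp j^{-a}$ and $p_j\asymp j^{-1-\delta}$. Since
$p_j\le\lambda_j^\beta$ and $p_j\le\bar q^{1/a}$,
\begin{align*}
\log Z\le\sum_j\lambda_j^\beta+O(1)
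\le\sum_{j\ge1}(c/j)^{1+\delta}+O(1+\delta^{-1}d^{-\delta/2})\le c/\delta+O(1).
\end{align*}
We show that Lemma~\ref{lem:mc} applies with $\kappa=C_2\eta^{-a}e^{-aX}$ and
$\Theta\lesssim\delta^{3/2}$.

Call $\zeta$ good if, for each integer $r\in[1/\delta,2/\delta]$, at least $e^r/10$
indices $j\in[e^r,e^{r+1})$ have $1\le|\zeta_j|\le2$. As
$\Prob(1\le|g_j|\le2)>1/4$, Hoeffding's inequality shows that $g$ is good except
with probability $\exp(-e^{1/\delta}/C)$. For these indices,
\begin{align*}
\pi_\zeta(\nu_j=0)=(1-p_j^2)^{1/2}e^{-p_j\zeta_j^2/(1+p_j)}\gtrsim1,\qquad
\pi_\zeta(\nu_j=1)=p_j\zeta_j^2\,\pi_\zeta(\nu_j=0)\gtrsim e^{-r}.
\end{align*}
So, for good $\zeta$, Lemma~\ref{lem:anti} applies to $H=-a^{-1}\log q^\nu$ under
$\pi_\zeta$. The minimum in~\eqref{eq:M} is at most
$\exp(-|H+a^{-1}\log\vartheta|/C)$. Hence $M_\vartheta(\zeta)\lesssim\delta^{3/2}$ for good
$\zeta$, uniformly in $\vartheta$.

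The polynomials $W$ in Lemma~\ref{lem:mc} have degree $O(X)=O(\delta^{-2})$, because
$q_j\le\bar q$. By the Cauchy--Schwarz inequality and~\eqref{eq:hyper},
\begin{align*}
\E[W(g)^2;\ g\text{ is not good}]\le\exp\big(C\delta^{-2}-e^{1/\delta}/C\big)\E W(g)^2
=o(\delta^{3/2})\,\E W(g)^2 .
\end{align*}
This proves the bound on $\Theta$. The number of samples required in
Lemma~\ref{lem:mc} is therefore at most
$O(\log d)+C(C_2^{-1/a}\eta)^{1+\delta}L_k$, with $C$ independent of $\eta$ and $C_2$.
For large $C_2$ this is eventually below $\eta L_k$.
\end{proof}

For the converse we need lower tails of the distances $D_i$. Discarding the
first $J$ coordinates costs a power of $J$ in the number of features, but gives
concentration that is exponential in a power of $J$. We use a whole range of
values of $J$.

\begin{lemma}\label{lem:powerlow}
If $\ell=o(L_k)$, then $R=o_P(d^{ak})$.
\end{lemma}
\begin{proof}
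Let $J_0\le J\le J_1=\lfloor(\log d)^4\rfloor$, where $J_0$ is a large constant. Put
$Y=X+(c+1)\log J$. Let $\cS$ be the family of sets counted by $N=N_J(Y)$. By
Lemma~\ref{lem:count}, $N\gtrsim JL_k$, so we may assume $N\ge4L_k\ge4\ell$.

Write $u_i=\operatorname{diag}(\sqrt{\lambda_j})g^{(i)}$ and define
$\psi(g)=(g^S)_{S\in\cS}\in\R^N$. Condition on $g^{(2)},\dots,g^{(\ell)}$, and let $F(g)$
be the distance from $\psi(g)$ to the span of $\psi(g^{(2)}),\dots,\psi(g^{(\ell)})$.
We have $\lambda^S\ge e^{-aY}$ on $\cS$, and $\E\psi(g)\psi(g)^\top=I_N$. Therefore
\begin{align}\label{eq:DF}
D_1\ge e^{-aY}F(g^{(1)})^2,\qquad\E F(g)^2\ge N-\ell\ge3N/4.
\end{align}

Let $\Gamma_{ij}=\langle\partial_i\psi,\partial_j\psi\rangle$. Then
$\|\nabla F\|^2\le\|\Gamma\|_{\rm F}$, the Frobenius norm. With
\begin{align*}
\Phi_{S'}=\sum_{S\in\cS,\ S\supseteq S'}(g^{S\setminus S'})^2,
\end{align*}
we have $\Gamma_{jj}=\Phi_{\{j\}}$ and $\Gamma_{ij}=g_ig_j\Phi_{\{i,j\}}$ for $i\ne j$. Let
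$n(S')$ be the number of sets in $\cS$ that contain $S'$. Lemma~\ref{lem:count}
gives $n(S')\le N_J(Y-x_{S'})\lesssim Ne^{-x_{S'}}$. Expanding $g_j^2=1+(g_j^2-1)$
gives
\begin{align*}
\Phi_{S'}=\sum_{S''\cap S'=\emptyset}n(S'\cup S'')\prod_{j\in S''}(g_j^2-1).
\end{align*}
Take $r=J^{1/3}$. Apply~\eqref{eq:rio} to one variable at a time, using
$\|g_j^2-1\|_{L^r}\le2r$. Since $e^{-x_j}\asymp1/j$, we obtain
\begin{align*}
\|\Phi_{S'}\|_{L^r}^2\le\sum_{S''\cap S'=\emptyset}(4r^3)^{|S''|}n(S'\cup S'')^2
\lesssim N^2e^{-2x_{S'}}\prod_{J<j\le\sqrt d}(1+4Je^{-2x_j})\lesssim N^2e^{-2x_{S'}}.
\end{align*}
The variables $g_i$, $g_j$ and $\Phi_{\{i,j\}}$ are independent, and
$\|g_j\|_{L^r}^2\le r$. Hence
\begin{align*}
\big\|\,\|\Gamma\|_{\rm F}\big\|_{L^r}^2\le\sum_{i,j}\|\Gamma_{ij}\|_{L^r}^2
\lesssim N^2(J^{-1}+r^2J^{-2})\lesssim N^2/J .
\end{align*}
By~\eqref{eq:pisier}, $\|F-\E F\|_{L^r}\le C\sqrt N J^{-1/12}\le\sqrt N/20$ if $J_0$ is
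large. Together with~\eqref{eq:DF}, this gives $\E F\ge0.8\sqrt N$. Markov's
inequality then gives $\Prob(F<\sqrt N/2)\le6^{-r}$. Thus the variables
$\Delta_i=e^{-aX}L_k/D_i$ satisfy
\begin{align*}
\Prob(\Delta_i>J^{a(c+1)})\le\exp(-J^{1/3})\qquad(J_0\le J\le J_1).
\end{align*}
Since $\ell\exp(-J_1^{1/3})\to0$, with probability tending to one no $\Delta_i$ exceeds
$J_1^{a(c+1)}$. Summation over $J$ gives
$\E[\Delta_i^2;\Delta_i\le J_1^{a(c+1)}]=O(1)$. So $\sum_i\Delta_i^2=O_P(\ell)$, and
$R=O_P(e^{aX}\ell/L_k)$.
\end{proof}

\subsection{Necessary and sufficient condition for consistency}
The preceding lemmas combine into the first main result.

\begin{theorem}\label{thm:power}
Under Assumptions~\ref{as:model} and~\ref{as:power}, the estimator $\widetilde K$ is
consistent if and only if
\begin{align*}
\ell=o\left(\frac{d\exp(2\sqrt{c\log d})}{(\log d)^{3/4}}\right).
\end{align*}
Moreover, if $\ell/L_{k-1}\to\infty$ and $\ell/L_k\to0$ for an integer $k\ge1$, then
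\begin{align}\label{eq:plateau}
\tau_1\to\Prob(\Pi\ge k)=1-e^{-t}\sum_{i<k}\frac{t^i}{i!}\quad\text{in probability}.
\end{align}
\end{theorem}
\begin{proof}
We first prove~\eqref{eq:plateau}. By Lemma~\ref{lem:powerlow},
Lemma~\ref{lem:lower} applies with $\vartheta=Md^{-ak}$ for every fixed $M$. With
probability at least $1-t\varepsilon$, all elements of $\cJ$ exceed $\varepsilon d$. In
that case $|\cJ|\ge k$ implies $\lambda^{\cJ}\le\vartheta$, if $M$ is large in terms of
$\varepsilon$. Hence $V\ge\Prob(\Pi\ge k)-o_P(1)$.

For $k=1$, the matching bound on $\E V$ is Lemma~\ref{lem:reduce}(i). For $k\ge2$,
Lemma~\ref{lem:powerup} with $k-1$ in place of $k$ gives
$\kappa_\ell=o(d^{-a(k-1)})$. Choose $\vartheta$ with $\kappa_\ell=o(\vartheta)$ and
$\vartheta=o(d^{-a(k-1)})$, and let $\cG=\{\nu:q^\nu\ge\vartheta\}$. If $|\cJ|<k$, then
$\lambda^{\cJ}\gtrsim d^{-a(k-1)}$. So Lemma~\ref{lem:upper}(i) and (ii) give
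$\E V\le\Prob(\Pi\ge k)+o(1)$. Now Lemma~\ref{lem:reduce}(ii)
proves~\eqref{eq:plateau}. The case $k=1$ and Lemma~\ref{lem:reduce}(iii) show that
$\ell=o(L_1)$ is sufficient for consistency.

For necessity, suppose that $\ell\ge\eta L_1$ along a subsequence, for some
$\eta>0$. Lemma~\ref{lem:powerup} gives $\kappa_\ell=O(d^{-a})$. For a small
$\varepsilon>0$, take $\cG=\cG_0\cup\cG_1$, where
\begin{align*}
\cG_0=\{\nu:q^\nu\ge1/d\},\qquad\cG_1=\{\{j\}:\varepsilon d/2<j\le\varepsilon d\}.
\end{align*}
These sets are disjoint for large $d$, since $a>1$. Lemma~\ref{lem:upper}(ii) gives
$\Prob(\omega\in\cG_0)\ge\Prob(\cJ=\emptyset)-o(1)=e^{-t}-o(1)$.
Lemma~\ref{lem:upper}(iii) gives $\Prob(\omega\in\cG_1)\asymp\varepsilon$. On $\cG_1$ we
have $q^{-\nu}\lesssim(\varepsilon d)^a$, and on $\cG_0$ we have
$\kappa_\ell q^{-\nu}=O(d^{1-a})$. By Lemma~\ref{lem:upper}(i),
\begin{align*}
\limsup(\E V)^{1/2}\le(1-e^{-t}-\varepsilon/C)^{1/2}+C\varepsilon^{(1+a)/2},
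\end{align*}
with $C$ independent of $\varepsilon$. As $(1+a)/2>1$, the right side is below
$(1-e^{-t})^{1/2}$ for small $\varepsilon$. By Lemma~\ref{lem:reduce}(i) and (iii),
$\widetilde K$ is not consistent.
\end{proof}

\begin{remark}
For $c=1$, $L_1$ is, up to a constant factor, Oppenheim's asymptotic formula for
the total number of unordered factorizations of the integers up to
$d$~\cite{Oppenheim}. The explanation is that, for $\lambda_j=j^{-a}$, a monomial in
the coordinates $j_1,j_2,\dots$ has weight $(j_1j_2\cdots)^{-a}$. The noise lives
mostly in coordinates $j\asymp d$. The elimination starts to remove it once there
are as many noiseless samples as monomials of greater weight. For the linear
kernel, the Schur complement already vanishes at $\ell=d$.
\end{remark}

\section{Limit law for exponential spectra and a modified estimator}\label{sec:exp}

\subsection{Asymptotic analysis of the whole transition}
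Let Assumption~\ref{as:exp} hold. Define
\begin{align*}
\cI=-\int_0^\infty\log(1-e^{-x^b})\,dx=b\int_0^\infty\frac{x^b\,dx}{e^{x^b}-1},\qquad
C_b=(1+b)(\cI/b)^{b/(1+b)},\qquad
\theta_d=\frac1{d^b}\left(\frac{\log\ell}{C_b}\right)^{1+b}.
\end{align*}
The two integrals agree by integration by parts. For a fixed $\theta_*>0$, put
\begin{align*}
E=\alpha\theta_*d^b,\qquad n_*=(b\theta_*d^b/\cI)^{1/(1+b)},\qquad\beta=1/(\alpha n_*^b).
\end{align*}
Then
\begin{align}\label{eq:saddle}
\beta E=n_*\cI/b,\qquad n_*\cI+\beta E=C_b(\theta_*d^b)^{1/(1+b)}.
\end{align}

\begin{lemma}\label{lem:exp}
{\rm(i)} If $\liminf\theta_d>\theta_*$, then $\kappa_\ell\le e^{-E}$ for large $d$.

{\rm(ii)} If $\limsup\theta_d<\theta_*$, then $R\le e^{(1+o(1))E}$ with probability
tending to one.
\end{lemma}
\begin{proof}
(i) Fix $\varepsilon>0$. For all but boundedly many $j$, we have
$p_j\le\lambda_j^\beta\le\exp(-(1-\varepsilon)(j/n_*)^b)$. The other indices contribute
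$O(\log(1/\beta))$ to $\log Z$, because $p_j\le\bar q^\beta$. Comparison with the
integral, followed by $\varepsilon\to0$, gives $\log Z\le(1+o(1))n_*\cI$. Now apply
Lemma~\ref{lem:mc} with $\Theta=1$ and $\kappa=e^{-E}$, and use~\eqref{eq:saddle}.

(ii) For a small fixed $\eta>0$, let
$A_\eta=\{j:\eta n_*\le j\le n_*/\eta\}\subseteq A$. Let $\nu_j$ $(j\in A_\eta)$ be
independent geometric variables with ratios $\lambda_j^\beta$. These ratios are
bounded away from one. A given $\nu$ has probability $e^{-\beta H}/Z_\eta$, where
$H=-\log\lambda^\nu$ and $Z_\eta$ is the normalizing constant. Riemann sums and
$\operatorname{Var}(\beta H)=O(n_*)$ give
\begin{align*}
\frac{\log Z_\eta}{n_*}\to\cI_\eta=-\int_\eta^{1/\eta}\log(1-e^{-x^b})\,dx,\qquad
\frac{\beta H}{n_*}\to\cI'_\eta=\int_\eta^{1/\eta}\frac{x^b\,dx}{e^{x^b}-1}<\frac{\cI}b
\quad\text{in probability}.
\end{align*}
Also $\max_j\nu_j\le r=\lceil\log^2n_*\rceil$ with probability tending to one. So at
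least $\exp(n_*(\cI_\eta+\cI'_\eta-o(1)))$ multi-indices supported in $A_\eta$ satisfy
$\lambda^\nu\ge e^{-E}$ and $\max_j\nu_j\le r$. By~\eqref{eq:saddle}, this number
exceeds $\ell$ if $\eta$ is small. Fix $\ell$ such multi-indices.

Write $u_i=\operatorname{diag}(\sqrt{\lambda_j})g^{(i)}$, and condition on
$g^{(2)},\dots,g^{(\ell)}$. Some combination $W(g)=\sum w_\nu g^\nu$ of the $\ell$ chosen
monomials, with $\max|w_\nu|=1$, vanishes at these $\ell-1$ points. We have
$W(g^{(i)})=\langle f,\cE(u_{i,A})\rangle$ for a vector $f$ with
\begin{align*}
\|f\|^2=\sum w_\nu^2\,\nu!\,\lambda^{-\nu}\le\ell\,r^{r|A_\eta|}e^E=e^{(1+o(1))E}.
\end{align*}
Therefore $D_1\ge W(g^{(1)})^2e^{-(1+o(1))E}$.

It remains to bound $|W|$ from below. The constant
\begin{align*}
C_3=\sup_{z\in\mathbb C}\E\left(\frac{1+|z|}{|g_1-z|}\right)^{1/2}\ge1
\end{align*}
is finite. Let $W_1(x)=w_0\prod_i(x-z_i)$ be a polynomial of degree at most $r$ in one
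variable. Each of its coefficients $w$ satisfies $|w|\le|w_0|\prod_i(1+|z_i|)$. So
H\"older's inequality gives $\E|W_1(g_1)|^{-1/(2r)}\le C_3|w|^{-1/(2r)}$. Apply this
to one variable of $W$ at a time, following a monomial with $|w_\nu|=1$. We get
$\E|W(g)|^{-1/(2r)}\le C_3^{|A_\eta|}$. Hence, except with probability $\ell^{-2}$,
\begin{align*}
|W(g^{(1)})|\ge\big(\ell^2C_3^{|A_\eta|}\big)^{-2r}=e^{-O(n_*\log^2n_*)}=e^{-o(E)},
\end{align*}
since $E\asymp n_*^{1+b}$. A union bound over $i\le\ell$ and $R\le\ell/\min_iD_i$ finish
the proof.
\end{proof}

The second main result gives the limit of $\tau_1$ for every growth rate of $\ell$.

\begin{theorem}\label{thm:exp}
Under Assumptions~\ref{as:model} and~\ref{as:exp}, if
$\theta_d\to\theta\in[0,\infty]$, then
\begin{align*}
\tau_1\to\Prob(U_1^b+\dots+U_\Pi^b>\theta)\quad\text{in probability}.
\end{align*}
The estimator $\widetilde K$ is consistent if and only if $\log\ell=o(d^{b/(1+b)})$.
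\end{theorem}
\begin{proof}
The variable $-\log\lambda^{\cJ}/(\alpha d^b)$ converges in distribution to
$\Xi=U_1^b+\dots+U_\Pi^b$, whose only atom is at zero.

Let $0<\theta'<\theta_*<\theta$ and $\cG=\{\nu:q^\nu\ge e^{-\alpha\theta'd^b}\}$. Since
$\log(2/\beta)=O(\log d)$, Lemmas~\ref{lem:exp}(i) and~\ref{lem:upper} give
$\E V\le\Prob(\Xi>\theta')+o(1)$. Letting $\theta'\uparrow\theta$ gives
$\E V\le\Prob(\Xi>\theta)+o(1)$. For $\theta=0$, this bound is
Lemma~\ref{lem:reduce}(i).

Next let $\theta<\theta_*<\theta'$. Lemma~\ref{lem:exp}(ii) and Lemma~\ref{lem:lower},
with $\vartheta=e^{-\alpha\theta'd^b}$, give $V\ge\Prob(\Xi>\theta')-o_P(1)$. Let
$\theta'\downarrow\theta$. For $\theta=\infty$, no lower bound is needed.
Lemma~\ref{lem:reduce}(ii) now proves the limit.

The limit equals $1-e^{-t}$ exactly when $\theta=0$. Passing to subsequences and
using Lemma~\ref{lem:reduce}(iii), we obtain the last assertion.
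\end{proof}

\begin{corollary}
Let $b=1$ and $\log\ell\sim\pi\sqrt{2\theta d/3}$, where $0<\theta\le1$. Then
\begin{align*}
\tau_1\to1-e^{-t}\sum_{k\ge0}\frac{(t\theta)^k}{(k!)^2}\quad\text{in probability}.
\end{align*}
\end{corollary}
\begin{proof}
Here $\cI=\pi^2/6$, and $\Prob(U_1+\dots+U_k\le\theta)=\theta^k/k!$.
\end{proof}

\begin{remark}
The quantity $\pi\sqrt{2\theta d/3}$ is the Hardy--Ramanujan exponent for the number
of partitions of $\lfloor\theta d\rfloor$~\cite{HR}. Neither the threshold nor the
limit in Theorem~\ref{thm:exp} depends on the decay rate $\alpha$.
\end{remark}

\subsection{Modified estimator for many noiseless samples}
In both theorems, $\ell=d$ lies inside the range of consistency. This leads to a
rule that requires no knowledge of the spectrum.

\vspace{10pt}
\noindent
[Modified estimator]
\begin{itemize}
\item Select the first $\min(\ell,d)$ noiseless samples and all $m$ noisy samples.
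\item Find the smallest eigenvalue $\tau_1'$ of the Schur complement for this selection.
\item Rescale the full $n\times n$ matrix as in~\eqref{eq:est}, with $\tau_1'$ in place of $\tau_1$.
\end{itemize}

\begin{corollary}
Under Assumption~\ref{as:model} and either Assumption~\ref{as:power}
or~\ref{as:exp}, $\tau_1'\to1-e^{-t}$ in probability. The modified estimator is
consistent whenever $\log\ell=o(d)$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:power} or~\ref{thm:exp} to the selected samples, noting that
$d=o(L_1)$ and $\log d=o(d^{b/(1+b)})$. Then argue as in
Lemma~\ref{lem:reduce}(iii).
\end{proof}

\section{Conclusion}\label{sec:conclusion}
A growing set of noiseless samples replaces the rank deficiency assumption
of~\cite{Aishima}, but only up to a threshold that depends on the smoothness of
the signals. Beyond it, the Schur complement removes part of the noise along with
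the signal, and the noise level is underestimated. We determined the exact order
of this threshold for power law spectra, and the whole transition for
exponential spectra. The results assume Gaussian signals and noise and a fixed
number of noisy samples, and the convergence is in probability. Almost sure
convergence remains open, as does the limit of $\tau_1$ for power law spectra when
$\ell/L_k$ tends to a positive constant.

\end{document}
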